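# The optimal complexity exponent of a family of spectral gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient methods of Dai, Huang and Liu, in which every stepsize is a convex combination of the long and the short Barzilai–Borwein (BB) stepsizes. We prove that, for every strictly convex quadratic with condition number $\kappa$ and every starting point, the combination parameters can be chosen so that the gradient is reduced by a factor $\epsilon$ within $\kappa^{1/2+o(1)}\log(1/\epsilon)$ iterations. The bound does not depend on the dimension, and the exponent $1/2$ cannot be improved. By contrast, every fixed parameter, as well as the adaptive truncated cyclic rules, needs order $\kappa\log(1/\epsilon)$ iterations in the worst case. Our parameters are constructed from spectral information, so the result determines what the family can achieve but does not give a practical rule.

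## 1 Introduction

Consider minimizing $f(x)=\frac12(x-x^*)^TA(x-x^*)$, where $A\in\mathbb R^{n\times n}$ is symmetric positive definite with condition number $\kappa$. A gradient method takes the steps
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k).\tag{1}$$
For this problem the long and short stepsizes of Barzilai and Borwein [3] are
$$\alpha_k^{BB1}=\frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^TAg_{k-1}},\qquad \alpha_k^{BB2}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}}.\tag{2}$$
Dai, Huang and Liu [5] introduced the family
$$\alpha_k=\gamma_k\alpha_k^{BB1}+(1-\gamma_k)\alpha_k^{BB2},\qquad\gamma_k\in[0,1].\tag{3}$$
It contains both BB methods, the adaptive BB method [15], and the adaptive truncated cyclic (ATC) methods of [5]. They showed that every stepsize (3) has a least squares quasi-Newton property and that every member converges $R$-linearly. They then asked how $\gamma_k$ should be chosen.

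The known bounds do not separate any member of the family from steepest descent. Raydan [12] proved convergence of the BB method, and Dai and Liao [6] proved $R$-linear convergence. Li and Sun [9] obtained the factor $1-1/\kappa$, which Li and Huang [10] extended to a large class of stepsizes. Yang and Yuan [13] showed that the worst asymptotic factor of either BB method is exactly $(\kappa-1)/(\kappa+1)$. The superlinear convergence seen in two dimensions [3, 5] fails on open sets of problems when $n\ge4$, as Li, Jiang and Hong [8] proved. We know of no published dimension-free bound of order $o(\kappa)$ for any choice of $\gamma_k$.

Unrestricted stepsizes do much better. Young [14] obtained the complexity $O(\sqrt\kappa\log(1/\epsilon))$ from the roots of Chebyshev polynomials, and arcsine distributed inverse stepsizes give the same asymptotic rate [2, 7, 11]. Such schedules are generally forbidden by (3). The permitted interval can be arbitrarily short, and it lags one iteration behind the gradient. It can therefore force long steps, which amplify components that have already been reduced. Zhou, Gu and Yuan [16] call this amplification rebound. If rebound costs a constant factor at each of the $\log\kappa$ scales of the spectrum, then it changes the exponent of $\kappa$.

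We show that the exponent does not change. For every problem there are parameters $\gamma_k\in[0,1]$ such that
$$\|g_k\|\le\epsilon\|g_1\|\quad\text{for all}\quad k\ge\kappa^{1/2+o(1)}\log(1/\epsilon),\tag{4}$$
uniformly in $n$, $A$ and $x_1$. Thus the family (3) has the same worst-case complexity exponent as the conjugate gradient method.

The proof has two parts. The first shows that the interval in (3) can be made wide within $\kappa^{o(1)}$ iterations, unless the method is already converging quickly. The reason is that components at many different scales cannot all become negligible together. The second part keeps the interval wide by preserving one high component of the gradient. Chebyshev steps are then permitted. They clear a range of the spectrum, after which a lower component takes over the role of the preserved one.

The rest of the paper has four sections. Section 2 gives basic spectral estimates for the family. Section 3 presents two rules for selecting $\gamma_k$. Section 4 proves (4) and the lower bounds, and Section 5 concludes.

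## 2 Spectral properties of the family (3)

After scaling, assume that the eigenvalues $\lambda_i$ of $A$ lie in $[1,\kappa]$, and let $\alpha_1\in[1/\kappa,1]$. As in Akaike [1], we describe gradients by measures. Let $g_k^{(i)}$ be the components of $g_k$ in an orthonormal eigenbasis. Let $\mu_k$ put mass $(g_k^{(i)})^2$ at $\lambda_i$, and let $d\nu_k=\lambda\,d\mu_k$. The total masses are $|\mu_k|=\|g_k\|^2$ and $|\nu_k|=g_k^TAg_k$. Unless stated otherwise, *mass* refers to $\nu_k$.

We call $\beta_k=1/\alpha_k$ a *root*. Let $H_k=|\nu_k|/|\mu_k|$ and $M_k$ be the harmonic and arithmetic means of $\nu_k$. Then (1) and (3) become
$$d\nu_{k+1}=(1-\lambda/\beta_k)^2d\nu_k,\qquad H_k\le\beta_{k+1}\le M_k.\tag{5}$$
Selecting $\gamma_{k+1}$ means selecting a root $\beta_{k+1}$ that is *admissible* in the sense of (5). We say that this root is *chosen at time $k$*. At that time $\beta_k$ is *pending*, and $\nu_{k+1}$ is already determined. All roots lie in $[1,\kappa]$, so one root multiplies any mass by at most $\kappa^2$.

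Fix $\tau\in(0,1/20]$ and let $\kappa$ be sufficiently large in terms of $\tau$. The letter $C$ denotes absolute constants. Put $\Gamma(W)=\exp(\log^3W)$ and
$$L=\log\kappa,\quad h=\log L,\quad P=L^3,\quad \eta=e^{-h^2},\quad\delta=\eta^4,\quad F=e^{h^5},$$
$$W_1=F^{1000},\quad G=\Gamma(W_1)^2,\quad\Delta=\log G,\quad \ell=\Delta^2,$$
$$E=\ell^3,\quad X=E^2,\quad W_2=e^{2X},\quad W_3=\Gamma(W_2)^3.$$
Each of $P,\ 1/\eta,\ F,\ G,\ e^\ell,\ e^E,\ e^X$ exceeds every fixed power of its predecessor. All of them, and $\Gamma(W_3)$, are $\exp(h^{O(1)})=\kappa^{o(1)}$.

Our aim is to halve $|\nu_k|$ quickly, and we argue by contradiction. Normalize $|\nu_1|=1$, and assume until Theorem 1 that
$$\text{every admissible sequence of roots has } |\nu_k|\ge\tfrac12\text{ for all }k\le\kappa^{1/2+9\tau}.\tag{6}$$
We only choose roots at times up to $\kappa^{1/2+8\tau}$.

The *distance* between positive numbers $\lambda,\lambda'$ always means $|\log(\lambda/\lambda')|$, and lengths of intervals are measured in the same way. The *ratio* of $[x,y]$ is $y/x$. A *cell* is an interval $[c,e^\eta c)$ with $\log c\in\eta\mathbb Z$, and we call it the cell *at* $c$. At most $2L/\eta$ cells meet $[1,\kappa]$.

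A cell $S$ is *visible* at time $k$ if $\nu_k(S)\ge\delta|\nu_k|$. Let $u_k$ be the left end of the lowest visible cell and $U_k$ the right end of the highest. The invisible cells carry at most the fraction $\eta^2$ of the mass. Hence
$$H_k\le\min\Big\{\frac{2u_k}{\delta},\frac{U_k}{1-\eta^2}\Big\},\qquad M_k\ge\max\Big\{\frac{\delta U_k}{2},(1-\eta^2)u_k\Big\}.\tag{7}$$

The next lemma is a form of the induction over eigenvalues used in [6, 9, 12]. We induct over sets in order to remove the dimension.

**Lemma 1.** *Let $\emptyset=\Omega_{-1}\subset\Omega_0\subset\dots\subset\Omega_{\bar q}=\Omega$, let $Y_k,\dots,Y_t>0$, and let $0<\theta\le1\le Q$. Call a time $r$ $q$-quiet if $\nu_r(\Omega_{q-1})<\theta|\nu_r|$. Suppose that*
$$\nu_j(\Omega_q)/Y_j\le Q\,\nu_i(\Omega)/Y_i$$
*whenever $0\le q\le\bar q$, $k\le i\le j\le t$, and all times strictly between $i$ and $j$ are $q$-quiet. Then $\nu_t(\Omega)/Y_t\le(Q/\theta)^{\bar q+1}\nu_k(\Omega)/Y_k$.*

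*Proof.* We show by induction on $q$ that $\nu_j(\Omega_q)/Y_j\le(Q/\theta)^{q+1}\nu_k(\Omega)/Y_k$ for all $j$. If all times in $(k,j)$ are $q$-quiet, which is always so for $q=0$, take $i=k$. Otherwise let $i$ be the last one that is not. Then $\nu_i(\Omega)\le\nu_i(\Omega_{q-1})/\theta$, and the induction hypothesis applies. ∎

When checking the hypothesis, note that all of $\beta_i,\dots,\beta_{j-1}$ except the first two are chosen at $q$-quiet times.

**Lemma 2.** *Admissible roots have the following properties.*

*(i) Even without (6), $|\nu_t|\le\exp\big(CL^2-\frac12\sum_{k\le r<t}1/\beta_r\big)|\nu_k|$.*

*(ii) If $u_r\ge x\ge1$ and $\beta_{r+1}\ge0.9u_r$ for $k\le r\le t$, then $\sum_{r=k}^t1/\beta_{r+1}\le P/x$.*

*(iii) If $0<x\le y$ and $\beta_{r+1}\ge0.9u_r$ for $k<r<t$, then*
$$\nu_t([0,y])\le \exp\Big(C\log^2\frac{y}{\eta x}\Big)\,\nu_k([0,y])\prod_{k\le r<t}\max\{1,x/\beta_r\}^2.$$

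*Proof.* For (i), put $x=1$ and $\theta=1/(3\kappa)$. For (ii), put $\theta=\delta$ and start at time $k+1$. In both cases use
$$\Omega_q=[x,\min\{\kappa,1.1^qx\}],\qquad Y_j=\exp\Big(-\frac x2\sum_{r<j}1/\beta_r\Big).$$
The inequality $\beta_{r+1}\ge H_r$ gives $\nu_r([1,1.5\beta_{r+1}])\ge|\nu_r|/(3\kappa)$. Using this in (i) and the hypothesis in (ii), we see that a root $\beta$ chosen at a $q$-quiet time has $\lambda/\beta\le1.65$ on $\Omega_q$. Since $(1-s)^2\le e^{-s/2}$ on $[0,1.65]$, Lemma 1 applies with $Q=4\kappa^4$ and $\bar q\le CL$. This proves (i). It also proves (ii), because $|\nu_{k+1}|\le e^{CL^2}$, $\nu_t([x,\kappa])\ge\delta/2$, and the last two terms of the sum total at most $3/x$.

For (iii), use $\Omega_q=[0,\min\{y,1.1^qx\}]$, $\theta=\delta$ and $Y_j=\prod_{r<j}\max\{1,x/\beta_r\}^2$. No root increases $\nu(\Omega_0)/Y$. For $q\ge1$, a root chosen at a $q$-quiet time does not increase $\nu(\Omega_q)$. Thus Lemma 1 applies with $Q=(y/x)^4$. ∎

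In particular, (6) implies
$$|\nu_k|\le e^{CL^2}\le e^P,\qquad\sum_{r<k}1/\beta_r\le P.\tag{8}$$

We will need to avoid annihilating a cell by accident. Let $J\subset[H_k,M_k]$ be an interval, and let $w$ be the minimum of its length and $1$. Take a median of $\nu_{k+1}$ in each cell of positive mass. Some $\beta_{k+1}\in J$ has distance at least $w\eta^2$ from all these medians. At least half the mass of each cell is then that far from $\beta_{k+1}$, so
$$\nu_{k+2}(S)\ge w^2\eta^5\nu_{k+1}(S)\quad\text{for every cell }S.\tag{9}$$
We call such a root a *safe root in $J$*, of *width* $w$.

## 3 Selecting $\gamma_k$

For $W\in\{W_1,W_2,W_3\}$, we say that time $k$ is *$W$-ready at $c$* if the cell $S$ at $c$ satisfies
$$\nu_{k+1}(S)\ge|\nu_k|/W,\qquad\beta_k\ge c/W,\qquad H_k\le c/\Gamma(W).\tag{10}$$
We say *ready* if this holds for one of the three values of $W$. At a ready time the admissible interval is wide, and the pending root does not destroy $S$. Our first rule finds such a time, and our second rule exploits it.

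### 3.1 The search rule

The *grid* consists of the integer powers of $F^{100}$. A point is *off the grid* if its distance from the grid is at least $10\log F$. The *search rule* at time $k$ is as follows.

- If $U_k\le Gu_k$, choose a safe root in $J=[H_k,M_k]\cap[e^{-\eta}u_k,e^\eta U_k]$. We call it a *regular root*.
- If $U_k>Gu_k$, let $z$ be the grid point in $(F^{-200}U_k,F^{-100}U_k]$ and choose a safe root in $[z,ez]$. We call it a *grid root*.

By (7), both choices are possible and admissible, and $\beta_{k+1}\ge e^{-\eta}u_k$. Grid roots have width $1$. Also by (7), a regular root of width $w<\eta/2$ has $J=[H_k,M_k]$. In that case, writing $\beta=\beta_{k+1}$,
$$\int\frac{(\lambda-\beta)^2}{\lambda\beta}\,d\nu_k=\Big(\frac{M_k}\beta+\frac\beta{H_k}-2\Big)|\nu_k|\le2w|\nu_k|.\tag{11}$$
This gives $|\nu_{k+2}|\le2w\kappa^3|\nu_k|$, so $w\ge e^{-P}$ by (6) and (8). Hence every root of the search rule multiplies the mass of every cell by at least $e^{-3P}$.

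A *search run* is an interval of times $k$ at which the search rule is used and which are not ready at any $c\ge u_k$. By (7) and (10), at each time of a search run and for each of the three values of $W$, the cell $S$ at $c$ satisfies
$$\nu_{k+1}(S)<|\nu_k|/W\qquad\text{if}\quad\Gamma(W)^2u_k\le c\le W\beta_k.\tag{12}$$

We will show that search runs are short. An interval $(x,y)$ with $y\ge G^2x$ is a *gap* during a set of times if no cell meeting it is visible at those times. Given a gap, call a root *low* if it is at most $e^\eta x$. Call a time *split* if it has visible cells on both sides of the gap. A split time chooses a grid root that is at least $F^{-200}y$. Any other time chooses a low root or a root that is at least $e^{-\eta}y$.

**Lemma 3.** *Suppose that $(x,y)$ is a gap during a search run in which no low root is chosen. Then at most $L$ times are split, and at most ten of them choose a root below $y$. The reciprocals of all other roots chosen in the run sum to at most $P^2/y$.*

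*Proof.* Let $r_1<r_2<\cdots$ be the split times, considering at most the first $L+1$. By Lemma 2(ii), the reciprocals of the roots chosen in a stretch without split times sum to at most $P/y$. Put $\rho=\nu_{r_2}([0,x])$. Since $y\ge G^2x$, the mass of $[0,x]$ stays in $[\rho/2,\rho]$ from $r_2$ to the last split time considered. In this period $|\nu_j|\ge\rho/2$, and $|\nu_j|\le\rho/\delta$ at split times.

Let $r=r_i$ with $i\ge2$, and put $\beta=\beta_r\ge F^{-200}y$. If $\beta>2U_r$, the highest visible cell keeps a quarter of its mass, contrary to (12) with $W=W_1$. So $\beta\le2U_r$, and therefore $\beta_{r+1}\ge F^{-200}\beta/2$.

By (12), each cell at a point of $[y,F^{250}\beta]$ has mass at most $5F^{900}\rho/(\delta W_1)<\delta\rho/2$ at times $r+1$ and $r+2$. While these cells are invisible, a time that is not split chooses a root of at least $e^{-\eta}F^{250}\beta$, which does not increase their masses. By induction they are invisible throughout $(r_i,r_{i+1}]$. Thus every root chosen at these times is at least $F^{50}\beta_{r_i}$.

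It follows that $\beta_{r_{i+2}}\ge F^{50}\min\{\beta_{r_i},\beta_{r_{i+1}}\}$, and so $\beta_{r_i}\ge F^{25i-275}y$ for $i\ge2$. This proves the first two claims. The remaining sum is at most $((L+1)P+L)/y\le P^2/y$. ∎

In the next two lemmas we fix $\Lambda>0$ and write
$$m_j=\nu_j([0,\Lambda]),\qquad B=[e^{-3\ell}\Lambda,e^{-2\ell}\Lambda],\qquad B^+=[e^{-4\ell}\Lambda,e^{-\ell}\Lambda],$$
assuming $m_j>0$. We also write $p_{ij}(\lambda)=\prod_{i\le r<j}(1-\lambda/\beta_r)$. The first lemma says that a component inside a gap cannot decay much faster than $m_j$.

**Lemma 4.** *Let $(x,y)$ be a gap during a search run $[k,t]$, let $a\in[x,y]\cap B^+$, and let $k<i\le j\le t+1$.*

*(i) If $Fx\le a\le y/F$, the cell $S$ containing $a$ satisfies $\nu_j(S)/m_j\ge e^{-E}\nu_i(S)/m_i$.*

*(ii) If $a$ is off the grid and has distance at least $100\eta$ from $\beta_i,\dots,\beta_{j-1}$, then $p_{ij}(a)^2\ge e^{-E}m_j/m_i$.*

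*Proof.* Shrinking the gap, we may assume $x\ge a/G^2$.

(i) Put $Z_j=\prod_{r<j}\max\{1,2x/\beta_r\}^2$. A low root multiplies $\nu(S)/Z$ by at least $F^2/5$. By Lemma 3 and (9), a stretch of other roots multiplies it by at least $\eta^{50}/2$. Hence $\nu_j(S)/Z_j\ge\eta^{51}\nu_i(S)/Z_i$. Lemma 2(iii) gives $m_j/Z_j\le e^{C\ell^2}m_i/Z_i$, and (i) follows.

The same argument applies to a single point $a'\in[Fx,y/F]$ that is within a factor $F^2$ of $a$ and has distance at least $\log F$ from the grid. Indeed, grid roots then have $(1-a'/\beta)^2\ge1/4$. For such a point,
$$p_{ij}(a')^2\ge e^{-C\ell^2}m_j/m_i.\tag{13}$$

(ii) By (13), we may assume that $a<Fx$ or $a>y/F$. Put $a'=F^2a$ in the first case and $a'=a/F^2$ in the second. Then (13) holds for $a'$, and none of $\beta_i,\dots,\beta_{j-1}$ lies between $a'$ and $a$. Introduce the coordinate $\zeta(\lambda)=(\lambda-a')/(a-a')$.

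We apply Lemma 1 on $[i,j]$ with $Y_r=p_{ir}(a)^2$ and $\theta=\delta$. The sets are
$$\Omega_q=\{\lambda\ge0:\ \zeta(\lambda)\ge1,\ |\lambda-a|\le\xi_q\},\qquad\xi_q=100\eta a\cdot1.1^q,$$
up to the first $q$ with $\xi_q\ge F^2a$, followed by $\Omega_{\bar q}=[0,\Lambda]$. Thus $\bar q\le C\log F$. Each root under consideration satisfies $|1-\lambda/\beta|\le\frac{\Lambda}{\eta a}|1-a/\beta|$ on $[0,\Lambda]$, so the first two roots of a stretch cost a factor of at most $e^{C\ell}$. It therefore suffices to show that
$$\nu_{j'}(\Omega_q)\le e^{C\ell^2}p(a)^2m_{i'},\qquad p=p_{i'j'},\tag{14}$$
when all roots of $p$ are chosen at $q$-quiet times.

If $q=\bar q$, then during these times the gap extends over $(a/F,Fa)$. So (14) follows from (13) for the point $a$.

Let $q<\bar q$, and let $\beta$ be a root of $p$ with $z=\zeta(\beta)>1$. We claim that $|\beta-a|\ge0.8\xi_q$. For $q=0$ this follows from the hypothesis. For $q\ge1$ and a regular root, some visible cell lies between $a$ and $\beta$, up to a distance $2\eta$ beyond $\beta$. That cell is not contained in $\Omega_{q-1}$, which gives the claim. A grid root is at least $F^9a$ or at most $F^{-9}a$. In the latter case a cell below $a$ is visible, so $\xi_{q-1}<a$. The claim follows in both cases.

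Now let $\lambda\in\Omega_q$ and $\zeta=\zeta(\lambda)$. Every root of $p$ satisfies
$$|1-\zeta/z|\le|1-1/z|^{\zeta}.$$
For $z<0$ or $z\ge\zeta$ this is Bernoulli's inequality. For $1<z<\zeta$, the claim gives $\zeta-1\le\frac54(z-1)$. Then $\zeta/z-1\le\frac14(1-1/z)$, whereas $(1-1/z)^{\zeta-1}\ge e^{-5/4}>\frac14$.

Multiplying over the roots, we get $|p(\lambda)/p(a')|\le|p(a)/p(a')|^\zeta$. If $|p(a)|<|p(a')|$, this yields $|p|\le|p(a)|$ on $\Omega_q$, and (14) follows. Otherwise (14) follows from (13). Lemma 1 now gives $m_j\le e^{C\ell^2\log F}p_{ij}(a)^2m_i$, which proves (ii). ∎

The next lemma is the main step. If a range of the spectrum has become negligible, then only a small part of it was visible at any earlier time of the run. The count in Step 2 is in the spirit of Dai and Fletcher [4], whose model sustains superlinear decay for only a few components.

**Lemma 5.** *Let $[k_0,t]$ be a search run. Suppose that $\nu_t(S)<e^{-X}m_t$ for every cell $S$ meeting $B^+$. Then the points of $B$ whose cells are visible at some time in $(k_0,t]$ can be covered by $Ch^2$ intervals of ratio $G$.*

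*Proof.* Let $V(k)$ be the union of the cells visible at some time in $[k,t]$. Note that $V(t)$ misses $B^+$.

We first record an estimate for a cell $S\subset B^+$ at $c$. If a root $\beta$ multiplies its mass by at least $\phi\le1$, then it multiplies it by at least
$$\phi e^{-9\ell}\max\{1,\Lambda/\beta\}^2.\tag{15}$$
To see this, treat $\beta\le c/2$ and $\beta>c/2$ separately. In particular the root multiplies $\nu(S)/m$ by at least $\phi e^{-9\ell}$.

Say that $S\subset B^+$ *departs* at time $k\in(k_0,t)$ if it is visible at time $k$, lies in the closure of a gap during $[k+1,t]$, and satisfies one of the following conditions:

- (a) its distance from $V(k+1)$ is at least $\log F$;
- (b) it is off the grid, and no $\beta_r$ with $k+2\le r<t$ is within distance $100\eta$ of it.

By Lemma 4, the quotient $\nu(S)/m$ then loses at most a factor $e^{E}$ over any subinterval of $[k+2,t]$. Moreover, each $\beta_r$ with $k+2\le r<t$ multiplies the mass of $S$ by at least $\eta^5$.

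*Step 1: a departure requires a sharp drop of $m$.* Let $S$ depart at time $k$, and put $k'=\min\{k+2,t\}$. The quotient $\nu(S)/m$ is at least $\delta$ at time $k$ and at most $e^{E-X}$ at time $k'$. Among the roots with index in $[k,k')$, let $\beta_r$ multiply the mass of $S$ by the smallest factor, say $e^{-d}$. By (15),
$$X/3\le d\le3P,\qquad\nu_{k'}(S)/m_{k'}\ge e^{-3d}.$$
Hence $\beta_r$ is within distance $\eta$ of $S$, and by (9) its width is at most $e^{-d/3}$. Then $M_{r-1}\le2\beta_r\le\Lambda/2$, so $m_{r-1}\ge|\nu_{r-1}|/2$. Now (11) gives
$$m_{r+1}\le e^{-d/4}\max\{1,\Lambda/\beta_{r-1}\}^2\,m_{r-1}.\tag{16}$$

*Step 2: departures occur at no more than $Ch$ times.* Take departures $(S_i,k_i)$ with $k_{i+1}\ge k_i+3$, and let $d_i,r_i$ be as in Step 1. For $j>i$, the intervals $[r_j-1,r_j+1]$ lie in $[k_i+2,t]$ and have disjoint interiors. By (15) and (16), $\nu(S_i)/m$ gains a factor of at least $\eta^{10}e^{-9\ell}e^{d_j/4}$ over the $j$th interval. It loses at most $e^E$ before the first interval and between consecutive ones. Since it never exceeds $1$,
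$$3d_i\ge\frac15\sum_{j>i}d_j.$$
The tail sums of the $d_j$ therefore grow by a factor of at least $16/15$ with each added term. They lie between $1$ and $48P$, so there are at most $C\log P\le Ch$ terms.

*Step 3: $V(k)$ cannot recede far without a departure.* Let $k_0<k'<k''\le t$, and let $a\in B\cap V(k')$ have distance more than $10\Delta$ from $V(k'')$. We claim that a departure occurs in $[k',k'')$. Suppose that none does.

Let $k_1\ge k'$ be the last time at which $V(k_1)$ is within distance $5\Delta$ of $a$. Fix a side of $a$ on which this happens, and describe points on that side by their distance from $a$, called their *position*. Let $\varphi(k)$ be the infimum of the positions in $V(k)$. Then $\varphi$ is nondecreasing, $\varphi(k_1)\le5\Delta$ and $\varphi(k'')>10\Delta$.

Call $k\in[k_1,k'')$ a *move* if $\varphi(k+1)>\varphi(k)$. At a move, the nearest cell $S_k$ of $V(k)$ on the chosen side is visible for the last time. Afterwards it lies in the gap around $a$.

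Since (a) never occurs, moves with $\varphi(k)\le10\Delta$ increase $\varphi$ by less than $2\log F$. Hence $\varphi$ takes a value $s_0\in[6\Delta,8\Delta]$ such that all positions in $[s_0-1,s_0+3]$ are off the grid.

For a move with $\varphi(k)\in[s_0,s_0+2]$, let $n_k$ count the roots $\beta_r$, $k+2\le r<t$, within distance $100\eta$ of $S_k$. Since (b) never occurs, $n_k\ge1$. These roots are regular, so $\varphi(k+1)\le\varphi(k)+102\eta$.

Let $N(s)$ count the roots of index less than $t$ that have position in $[s_0-1,s_0+3]$ and are chosen at times when $\varphi\ge s$. Put $\omega=L^{-2}$. Take $s\in[s_0,s_0+1]$ and a move $k$ with $\varphi(k)\in[s,s+\omega]$. Let $j-1$ be the first time at which $\varphi\ge s+4\omega$.

Each of $\beta_k$, $\beta_{k+1}$ and the $n_k$ nearby roots multiplies $\nu(S_k)/m$ by at least $e^{-4P}$. Lemma 4(ii) applies between them. Therefore
$$\nu_j(S_k)/m_j\ge e^{-CPn_k}.$$

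Let $a_1\in S_k$. By Lemma 4(ii), $\log p_{jt}^2\ge\log(m_t/m_j)-E$ at both points $e^{\pm\omega}a_1$. Between these points $p_{jt}$ has no zero, and
$$(\log p_{jt}^2)''(\lambda)=-2\sum_{j\le r<t}(\lambda-\beta_r)^{-2}\le-\frac{N(s+4\omega)}{Ca_1^2}.$$
Consequently $\log p_{jt}(a_1)^2\ge\log(m_t/m_j)-E+\omega^2N(s+4\omega)/C$. Since $\nu_t(S_k)\le m_t$ and $E\le P$, we obtain
$$n_k\ge\frac{\omega^2N(s+4\omega)}{CP}.$$

The values of $\varphi$ are $102\eta$-dense in $[s,s+\omega]$. So we can select at least $\omega/(400\eta)$ such moves whose cells have disjoint $100\eta$-neighborhoods. All roots counted by their $n_k$ are counted by $N(s)$. Thus $N(s)\ge1$ and
$$N(s)\ge\frac{\omega^3}{C\eta P}N(s+4\omega)\ge2N(s+4\omega).$$
This gives $N(s_0)\ge2^{L^2/4-1}>\kappa$, which exceeds the total number of iterations. The claim follows.

*Step 4: the covering.* Put $t_0=t$. Given $t_i$, let $t_{i+1}$ be the last time $k>k_0$ at which $V(k)\cap B$ has a point at distance more than $10\Delta$ from $V(t_i)$. By Steps 2 and 3, this process stops after at most $Ch$ rounds.

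Consider a cell that meets $B$, is visible at time $t_{i+1}$, and has distance at least $\Delta$ from $V(t_{i+1}+1)$. It departs, so by Step 1 it is within $\eta$ of one of two roots. By induction, $V(t_i)\cap B$ lies within distance $12i\Delta$ of a set consisting of the endpoints of $B$ and at most $2i$ further points. Enlarging these neighborhoods by $10\Delta$ after the last round covers $V(k_0+1)\cap B$. ∎

**Proposition 1.** *Every search run has length at most $\kappa^{o(1)}$, uniformly over all problems.*

*Proof.* Let the run be $[k_0,k_1]$. Let $x$ be the minimum of $u_k$ over $k_0<k<k_1$, and let $t$ be the last of these times with $u_t<2x$. It suffices to bound $t-k_0$. Indeed, we can repeat the argument on $[t,k_1]$, and $x$ can double at most $2L$ times.

Consider a range $B^+=[b_1,b_2]$ with $b_1\ge\Gamma(W_3)^3x$. We show that the hypothesis of Lemma 5 holds at one of the times $t+1$, $t$ and $t-1$.

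1. Suppose $\beta_t\ge b_2/W_3$. By (12), the cells meeting $B^+$ have $\nu_{t+1}(S)<|\nu_t|/W_3$. The lowest visible cell keeps half its mass, so $m_{t+1}\ge\delta|\nu_t|/2$. The hypothesis holds at time $t+1$.
2. Suppose $\beta_t<b_2/W_3$ and $\beta_{t-1}\ge b_2/W_2$. Then $u_{t-1}\le2\beta_t\le b_1/(2\Gamma(W_2)^2)$. The same argument with $W_2$ shows that the hypothesis holds at time $t$.
3. Suppose $\beta_{t-1}<b_2/W_2$. Let $S_0$ be the lowest visible cell at time $t$. For every cell $S$ meeting $B^+$, the root $\beta_{t-1}$ multiplies $\nu(S)/\nu(S_0)$ by at least $e^{2X}$. Since $\nu_t(S)\le\nu_t(S_0)/\delta$, the hypothesis holds at time $t-1$.

At most $L/\ell+2$ ranges $B$ are needed above $e^\ell\Gamma(W_3)^3x$. By Lemma 5, all cells visible during $(k_0,t)$ are therefore covered by
$$n_*\le C\log\Gamma(W_3)+Ch^2(L/\ell+2)$$
intervals of ratio $G$. Note that $n_*\Delta=o(L)$.

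Merge these intervals into clusters $[v_j,v_j']$, listed in increasing order and separated by gaps. Then $\prod_jv_j'/v_j\le G^{3n_*}$. Let $n_j$ count the times in $(k_0,t)$ with $u_k\le v_j'$, and put $n_0=0$.

The times with $u_k\ge v_j$ form at most $n_{j-1}+1$ stretches. By Lemma 2(ii), each stretch chooses at most $2Pv_j'/v_j$ roots that are at most $e^\eta v_j'$. Every other time in it with $u_k\le v_j'$ is split for the gap above the $j$th cluster. Lemma 3 now gives
$$n_j+1\le(n_{j-1}+1)P^2v_j'/v_j.$$
Hence $t-k_0\le(P^2G^3)^{n_*}=\kappa^{o(1)}$. ∎

### 3.2 The holding rule

Let time $k_0$ be $W$-ready at $c$, and put
$$b=c/W^4,\qquad T=cW.$$
The holding rule executes a *schedule*, that is, a list of desired roots. It also uses *floors* $b_k\in[b/3,b]$ with $0.9b_k\le b_{k+1}\le b_k$. Put $\rho_k=\nu_k([0,b_k))$. Time $k$ is *free* if $k=k_0$ or $\rho_k\ge|\nu_k|/F$. At any other time $u_k\ge e^{-\eta}b_k$, because $\delta>1/F$. The *holding rule* is as follows.

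- At a free time, choose the next root of the schedule.
- At any other time with $u_k\le2T$, choose a safe root in $[e^{-2\eta}u_k,e^{-\eta}u_k]$.
- At the remaining times, choose any admissible root that is at least $e^{-\eta}u_k$. We call it a *background root*.

The possibly empty stretch of times between two consecutive free times is a *phase*. By Lemma 2(ii), the reciprocals of the roots chosen in a phase sum to at most $4P/b$.

**Proposition 2.** *Suppose that, at each free time $k$, the scheduled root $\sigma$ and the masses satisfy*
$$\sigma\le\frac{b_k}{2+P^{-3}},\qquad H_k\le\frac{F^2c}{\Gamma(W)}\Big(\frac\sigma b\Big)^2\min\Big\{1,\frac{\beta_k}b\Big\}^2,\qquad\rho_k\le10\min_{k_0\le j\le k}\rho_j.\tag{17}$$
*Then all roots of the holding rule are admissible, unless the rule is interrupted at a free time that is $W$-ready at a point above $2c$. An interruption can occur only if a cell at a point of $(cW^{1/2},2T]$ has been visible since $k_0$.*

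*Proof.* We use induction on time.

*The lower constraint in (5).* At a free time $k$, (17) gives $H_k\le\min\{\sigma,\beta_k\}/F$. At least half of $\mu_k$ lies in $[0,2H_k]$. Hence $|\mu_r|\ge|\mu_k|/10$ throughout the following phase. If $u_r\le2T$ in this phase, then $|\nu_r|\le\nu_r([0,3T])/\delta$. Lemma 2(iii) with $x=b/4$ and (17) give
$$H_r\le e^{C\log^2W}(b/\sigma)^2\max\{1,b/\beta_k\}^2H_k\le b/4.$$
Together with (7), this shows that the roots chosen in phases are admissible.

*The upper constraint at free times.* It remains to prove $M_k\ge\sigma$. At time $k_0$, (10) shows that the cell at $c$ has mass at least $|\nu_{k_0}|/(4W^3)$, so $M_{k_0}\ge b$.

At each later free time $k$ we exhibit a *guard*. This is a cell $S$ at some $c_S\in[e^{-\eta}b_k,cW^{1/2}]$ such that
$$c_S\,\nu_r(S)\ge20b\min_{k_0\le j\le k}\rho_j\qquad\text{for }r=k,\,k+1.\tag{18}$$
Given a guard, (17) yields $\int(\lambda-\sigma)\,d\nu_k\ge c_S\nu_k(S)/2-\sigma\rho_k\ge0$, as required.

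For $k=k_0$, the cell at $c$ satisfies (18) with $r=k+1$, and only this part of (18) is used in the induction step. Let $k<k'$ be consecutive free times.

Suppose first that $u_r>T$ throughout the phase between them. The scheduled root multiplies the mass of the guard by at least $1+P^{-3}$. By Lemma 2(ii), the roots of the phase together multiply it by at least $\exp(-5PW^{-1/2})$. So the same cell is a guard at time $k'$.

Suppose now that $u_r\le T$ at some time of the phase. By Lemma 2(ii), after the last such time at most $2P$ times of the phase have $u_r\le2T$. Choose $x\in[T,1.5T]$ so that none of these values lies in $(x,e^{200\eta}x]$. Let $j$ be the last time of the phase with $u_j\le x$. Let $S$ be the cell at $c_S=u_j$, and let $a$ be its right end.

All later times of the phase have $u_r\ge e^{200\eta}c_S$. The root $\beta_{j+1}$ is safe of width $\eta$. The root $\beta_j$ is safe of width $\eta$, or scheduled, or at least $1.9T$. Hence each of $\beta_j,\dots,\beta_{k'}$ multiplies the mass of $S$ by at least $\eta^7$. As in (15), each multiplies $\nu([0,2P^2a])/\nu(S)$ by at most $e^{Ch^2}$.

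Let $j'$ be the last time of the phase with $u_{j'}\le P^2a$. We claim that
$$\nu_{j'}(S)\ge e^{-Ch^4}|\nu_{j'}|.$$
For $j'\le j+2$ this follows from the preceding bound. Otherwise apply Lemma 1 on $[j+2,j']$ with $Y_r=\nu_r(S)$, $\theta=\delta$ and
$$\Omega_q=[a,\min\{a+\xi_q,2P^2a\}],\qquad\xi_q=100\eta a\cdot1.1^q.$$
A root chosen at a $q$-quiet time is at least $a+0.8\xi_q$, so it does not increase $\nu(\Omega_q)/\nu(S)$. We may therefore take $Q=e^{Ch^2}$ and $\bar q\le Ch^2$. The claim follows because $\Omega_{\bar q}$ contains a cell visible at time $j'$.

The reciprocals of the roots chosen in the phase after $j'$ sum to at most $1/(Pa)$. Since $j'$ is not free, we get
$$\nu_r(S)\ge e^{-Ch^4}|\nu_{j'}|\ge F^{1/2}\rho_{j'}\qquad\text{for }j'\le r\le k'+1.$$
If $c_S\le cW^{1/2}$, then $S$ is a guard at time $k'$. Otherwise we interrupt the rule. In that case (17) gives $|\nu_{k'}|\le10F\rho_{j'}$ and $H_{k'}\le c_S/\Gamma(W)$, and we have $\beta_{k'}\ge e^{-2\eta}c_S$. So $k'$ is $W$-ready at $c_S$. ∎

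## 4 Convergence analysis

### 4.1 Upper bound

Put $R=\kappa^\tau$. The next lemma clears a range of the spectrum and produces a ready time at a lower point. Numbers of repetitions are rounded up to integers.

**Lemma 6.** *Let a time be $W$-ready at $c$. Let $N'\ge\sqrt c\,R^3$ and $N=N'R^{1/2}\kappa^{3\tau^2}\le\kappa$. There are floors and a schedule of at most $2N$ roots that satisfy (17) and have the following property. Unless it is interrupted, the holding rule ends at a time that is $W_1$-ready at some $\hat c\le c/R$, and at that time*
$$\nu([2F\hat c,\,b/3])\le\exp(-N'\kappa^{\tau^2}).\tag{19}$$

*Proof.* Only scheduled roots can increase masses below the floor. At free times after $k_0$ we have $\rho_k\ge1/(2F)$ by (6). We therefore call masses of order $e^{-P}$ *negligible*. The schedule has four stages.

*Stage 1: damping.* For $j=1,\dots,N$, the $j$th root is
$$\sigma_j=bj^{-1/L}/(2+P^{-3}).$$
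The floor is $bj^{-1/L}$ at the $j$th free time and in the phase before it. After this stage it stays at its last value $b'>b/3$.

Let $\lambda<bj^{-1/L}$. For $i\le j/2$ we have $\lambda/\sigma_i\le2-1/L$, so $|1-\lambda/\sigma_i|\le1-\lambda/(bL)$. For the other $i\le j$ we have $|1-\lambda/\sigma_i|\le1+3P^{-3}\lambda/b$. By (8), at the $j$th free time $k$, for $j\ge10$,
$$\nu_k([s,b_k))\le\exp\big(P-js/(2bL)\big)\qquad(s>0).\tag{20}$$
The same bound with $j=N$ holds when Stage 2 begins.

Since $\sigma_j\ge b/6$, condition (17) follows once we show that $H_k\le8FH_{k_0}$ and that $\rho_k$ is at most twice each earlier value of $\rho$.

If $j\le P^2$, masses below the floor have grown by a factor of at most $2$ since any earlier time. The reciprocals of the roots used so far sum to at most $CP^3/b$, so $|\mu_k|\ge|\mu_{k_0}|/4$. Both claims follow.

If $j>P^2$, then (20) gives $\rho_k\le2\nu_k([0,b/10])$. On $[0,b/10]$ all multipliers used so far are decreasing functions bounded by $1$. So the mass of this interval has not increased, and the mean of $\mu_k$ restricted to it is at most $H_{k_0}$. Again both claims follow.

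In the remaining stages, each listed root is followed in the schedule by the *filler* $b/10$. Hence at most one of two consecutive roots is below $b/10$. Let $\sigma$ denote the current listed root. Condition (17) then holds at a free time provided that
$$\nu_k([0,s])\ge\rho_k/3\quad\text{for some } s\le\sigma^2/(bR).\tag{21}$$
Indeed, (21) gives $H_k\le3Fs$, and $\Gamma(W)\le R$. Moreover, $s$ will be below all roots used so far, so $\nu([0,s])$ has never increased.

*Stage 2: Chebyshev steps.* Take the Chebyshev polynomial of degree $\lceil\sqrt R\rceil$ for $[b/R,b/10]$, normalized to equal $1$ at zero. Its modulus on that interval is at most $1/2$. Go through the list of its roots $D=N/(P\sqrt R)$ times.

This stage has at most $4N/P$ roots. By (20), the mass of $[b/10,b')$ stays below $e^{-N/(30L)}$. The mass of $[b/R,b/10]$ starts below $\exp(P-N/(2RL))$. An incomplete cycle multiplies it by at most $e^{4L\sqrt R}$, and a complete cycle by at most $1/4$, so it stays negligible. For $s=4PLb/N\le b/R^3$, the mass of $[s,b/R]$ is negligible by (20) and does not increase. Hence (21) holds. When the next stage begins,
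$$\nu([b/R,b'))\le e^{-D}.$$

*Stage 3: descent.* At the first free time of this stage, let $c'\le b/R$ be the largest point at which there is a cell $S'$ with
$$\nu(S')>e^{-D'},\qquad D'=D\,(c'/\kappa)^{\tau^2}.$$
Such a cell exists because $\rho_k\ge1/(2F)$. Note that $D'\ge N'\kappa^{\tau^2}$. Since $F^{\tau^2}$ and $R^{\tau^2}$ exceed every fixed power of $P$, the maximality of $c'$ gives
$$\nu([e^\eta c',b'))\le e^{-D'/2},\qquad\nu([Fc',b'))\le e^{-PD'}.\tag{22}$$

List the numbers $\sigma=3^{2j-1}c'\le b/10$, $j\ge1$, in decreasing order, each $N'$ times. This stage has at most $2LN'$ roots, so the first mass in (22) stays negligible.

While $\sigma$ is current, put $s=9P\sigma/N'$. We claim that $[s,b')$ has negligible mass and that $s\le\sigma^2/(bR)$. For the first value, which is at least $b/90$, this follows from Stage 2 and $N'\ge R^3$. For a later value, the $N'$ preceding copies of $9\sigma$ have multiplied masses in $[s,e^\eta c']$ by at most $e^{-2P}$. By (8) we also have $N'/(9\sigma)\le P$. Since $N'^2\ge cR^6$, this gives
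$$\sigma\ge\frac{N'}{9P}\ge\frac{9PbR}{N'},$$
which is the required bound on $s$. So (21) holds.

*Stage 4: creating the next guard.* Repeat the root $\sigma=c'/3$, again with $s=9P\sigma/N'$. Stop at the first free time $k$ at which
$$\nu_k([2c'/3,Fc'))\ge\rho_k/2.$$
By the argument of Stage 3, $s\le\sigma^2/(bR)$, and $[s,b')$ has negligible mass when this stage begins. The mass of $[s,2c'/3)$ does not increase. During the first $3D'$ repetitions, (22) keeps the mass of $[Fc',b')$ below $e^{-D'}$. So (21) holds during these repetitions until we stop.

We do stop within $3D'$ repetitions. The roots of one phase, together with a filler, multiply the mass of $S'$ by at least $e^{-CP/R}\ge0.9$. The listed roots of Stage 3 multiply it by at least $e^{-CN'}$. So it is at least $e^{-2D'}$ when Stage 4 begins. Each root $c'/3$ multiplies it by at least $4$, and so each repetition multiplies it by at least $3$. After $3D'$ repetitions it would exceed the bound (8).

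Let $k$ be the stopping time. Some cell $S$ at a point $\hat c\in[c'/2,Fc']$ has $\nu_k(S)\ge|\nu_k|/F^2$. The pending root is either $c'/3$ or at least $b/10$. Hence $\nu_{k+1}(S)\ge\nu_k(S)/2$ and $\beta_k\ge\hat c/W_1$.

At the previous free time (21) held. Since then, the mass of $[0,Fc')$ has grown by a factor of at most $9F^2$, and $[0,s]$ has kept half its mass. Therefore $\nu_k([0,s])\ge|\nu_k|/F^4$, and $H_k\le F^4s\le\hat c/\Gamma(W_1)$.

Thus $k$ is $W_1$-ready at $\hat c\le Fb/R\le c/R$. The bound on the mass of $[Fc',b')$ gives (19). The four stages contain at most $2N$ roots. ∎

If some gradient vanishes, we regard all later gradients as zero.

**Theorem 1.** *For every $\vartheta>0$ there is a constant $C_\vartheta$ with the following property. Let $n$ be arbitrary, let the spectrum of $A$ lie in $[1,\kappa]$, and let $x_1\in\mathbb R^n$ and $\alpha_1\in[1/\kappa,1]$ be arbitrary. Then there are parameters $\gamma_2,\gamma_3,\ldots\in[0,1]$ such that the method (1), (3) satisfies, for every $\epsilon\in(0,1/2]$,*
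$$\|g_k\|\le\epsilon\|g_1\|\qquad\text{for all}\quad k\ge C_\vartheta\,\kappa^{1/2+\vartheta}\log(1/\epsilon).$$

*Proof.* Take $\tau=\min\{\vartheta/10,1/20\}$. Enlarging $\kappa$ to a constant depending on $\tau$ only changes $C_\vartheta$, so we may assume that $\kappa$ is large. We first show that (6) is impossible.

By Proposition 1, the search rule reaches a ready time, say at $c_0$, within $\kappa^{o(1)}$ iterations. From there we start an *attempt*, which consists of levels $i=0,1,\dots$. Level $i$ begins at a time that is ready at $c_i\le\kappa R^{-i}$. It applies Lemma 6 with $N=N_i$ and $N'=N_{i+1}$, where
$$N_i=\kappa^{1/2+7\tau}\big(R^{1/2}\kappa^{3\tau^2}\big)^{-i},$$
and it sets $c_{i+1}=\hat c$. Since $c_i\ge1$, we have $i\le1/\tau$. This gives $N_{i+1}\ge\sqrt{c_i}\,R^3$, as the lemma requires. Let $b^{(i)}$ and $T^{(i)}$ be the values of $b$ and $T$ at level $i$.

Background roots are chosen as follows.

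- If $u_k\le2T^{(0)}$, take $\max\{H_k,e^{-\eta}u_k\}$. By (7), this is admissible and at most $2u_k/\delta$.
- If $u_k>2T^{(0)}$ and time $k$ is ready at some $c\ge u_k$, abandon the attempt and start a new one there.
- Otherwise use the search rule.

We also start a new attempt if the holding rule is interrupted at level $0$. Each new attempt at least doubles $c_0$.

We claim that, for the rest of an attempt, the interval
$$I_j=[2Fc_{j+1},\,b^{(j)}/3]$$
cleared by level $j$ has mass below $\delta/2$. We prove this by induction on time.

While the claim holds, no cell inside a cleared interval is visible. By Proposition 2, no level after the first is then interrupted. Moreover, in a phase of level $i$, the value $u_k$ either exceeds $2T^{(0)}$ or lies in one of the bands $[b^{(j)}/4,2T^{(j)}]$, $j\le i$.

By Lemma 2(ii), a stretch of the phase with $u_k\ge b^{(j)}/4$ contains at most $W_3^6$ times with $u_k\le2T^{(j)}$. Stretches with $u_k>2T^{(0)}$ are search runs. By Proposition 1, a phase therefore has length at most
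$$(W_3^6+1)^{1+1/\tau}\kappa^{o(1)}=\kappa^{o(1)}.$$
Hence all levels after $j$ together take at most $\kappa^{o(1)}N_{j+1}$ iterations. They multiply any mass by at most $\exp(\kappa^{o(1)}N_{j+1})$. By (19), the claim persists.

Every completed level is followed by another, yet there are at most $1+1/\tau$ levels. So every attempt is abandoned within $\kappa^{o(1)}N_0$ iterations. After $2L$ attempts we would have $c_0>\kappa$, which is impossible. These attempts take fewer than $\kappa^{1/2+8\tau}$ iterations in total, so all the preceding estimates apply. Thus (6) is false.

Consequently, from any gradient and any pending root in $[1,\kappa]$, some admissible choice halves $|\nu_k|$ within $K=\kappa^{1/2+9\tau}$ iterations. We concatenate such blocks. Within a block, Lemma 2(i) bounds the growth by $e^{CL^2}$. Since $\|g_k\|^2\le|\nu_k|\le\kappa\|g_k\|^2$, we obtain
$$\|g_k\|^2\le e^{CL^2}\,2^{-k/K}\,\|g_1\|^2.$$
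The theorem follows because $L^2=O(\kappa^\tau)$. ∎

The parameters in Theorem 1 can be obtained without an eigendecomposition of $A$, in either of two ways in exact arithmetic.

First, the quantities $H_k$, $M_k$ and $\|g_k\|$ for $k\le N$ depend only on the roots and on the moments of $\mu_1$ up to order $2N$. So the construction may be applied to the Gauss quadrature measure produced by $N+1$ Lanczos steps.

Second, $Ag_k=(g_k-g_{k+1})/\alpha_k$, so at most $n$ iterations of any member of the family reveal $A$ on the whole Krylov space. Hence a rule that sees only past gradients attains the $R$-linear factor $1-\kappa^{-1/2-o(1)}$ on every finite-dimensional problem.

### 4.2 Lower bounds

The first part of the next proposition is the classical Krylov lower bound. The second extends the two-eigenvalue example of [9, 13] to the deterministic rules of [5]. Recall that ATC projects $\alpha_{k-1}$ onto $[\alpha_k^{BB2},\alpha_k^{BB1}]$. The variants ATC1, ATC2 and ATC3 periodically reset the stepsize to $\alpha_k^{BB1}$, $\alpha_k^{BB2}$ and their geometric mean, respectively.

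**Proposition 3.** *Let $\kappa>1$.*

*(i) For each $k\ge1$ there is a problem with spectrum in $[1,\kappa]$ on which every choice of stepsizes has*
$$\|g_{k+1}\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|g_1\|.$$

*(ii) Let $A=\mathrm{diag}(1,\kappa)$ and $\alpha_1=2/(1+\kappa)$. For each fixed parameter $\gamma_k\equiv\gamma$, and for each of ATC, ATC1, ATC2 and ATC3, there is $g_1\ne0$ such that, for all $k$,*
$$\|g_{k+1}\|=\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|g_1\|.$$

*Proof.* (i) Let the eigenvalues be the $k+1$ extremal points of the Chebyshev polynomial of degree $k$ on $[1,\kappa]$. Let $l_i$ be the values at zero of the corresponding Lagrange basis polynomials. Their signs alternate, so $\Theta=\sum|l_i|$ is the modulus at zero of the Chebyshev polynomial with maximum modulus $1$ on $[1,\kappa]$. Hence $\Theta\le\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^k$.

Take $(g_1^{(i)})^2=|l_i|/\Theta$, so that $\|g_1\|=1$. We have $g_{k+1}=p(A)g_1$ with $\deg p\le k$ and $p(0)=1$. By the Cauchy–Schwarz inequality,
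$$1=\sum_il_ip(\lambda_i)\le\Theta\,\|g_{k+1}\|.$$

(ii) As $g_1$ turns from the first coordinate axis to the second, any fixed convex combination of the two BB stepsizes moves continuously from $1$ to $1/\kappa$. So does their geometric mean. Choose $g_1$ so that the value used by the rule, or by its reset, equals $2/(1+\kappa)$. For ATC use any one of these choices.

This stepsize multiplies the moduli of both components by $(\kappa-1)/(\kappa+1)$, so the BB stepsizes never change. It also lies between them, so the projection keeps it. ∎

## 5 Conclusions

We have determined the best worst-case complexity exponent available in the family (3). By Theorem 1 and Proposition 3(i) it equals $1/2$. The order $\kappa$ behavior of the BB methods, of fixed combinations and of the ATC rules is therefore due to the way they select $\gamma_k$. It is not forced by the one-step delay or by the restriction to the interval between the two BB stepsizes.

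The result has two limitations. The selection uses spectral information that costs as much as a Krylov solve, and the constant $C_\vartheta$ given by the proof is very large. It remains open whether the exponent $1/2$ can be attained by a rule that uses only a few inner products per iteration, and whether the factor $\kappa^{o(1)}$ can be removed.

## References

1. H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.* 11 (1959), 1–16.
2. J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, preprint, 2024.
3. J. Barzilai and J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.* 8 (1988), 141–148.
4. Y.-H. Dai and R. Fletcher, On the asymptotic behaviour of some new gradient methods, *Math. Program.* 103 (2005), 541–559.
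5. Y.-H. Dai, Y. Huang and X.-W. Liu, A family of spectral gradient methods for optimization, *Comput. Optim. Appl.* 74 (2019), 43–65.
6. Y.-H. Dai and L.-Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, *IMA J. Numer. Anal.* 22 (2002), 1–10.
7. Z. Kalousek, Steepest descent method with random step lengths, *Found. Comput. Math.* 17 (2017), 359–422.
8. D. Li, X. Jiang and M. Hong, Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579, 2026.
9. D. Li and R. Sun, On a faster R-linear convergence rate of the Barzilai-Borwein method, arXiv:2101.00205, 2021.
10. X. Li and Y. Huang, A note on R-linear convergence of nonmonotone gradient methods, *J. Oper. Res. Soc. China*.
11. L. Pronzato and A. Zhigljavsky, Gradient algorithms for quadratic optimization with fast convergence rates, *Comput. Optim. Appl.* 50 (2011), 597–617.
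12. M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method, *IMA J. Numer. Anal.* 13 (1993), 321–326.
13. S. Yang and Y.-X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839, 2026.
14. D. Young, On Richardson's method for solving linear systems with positive definite matrices, *J. Math. Phys.* 32 (1953), 243–255.
15. B. Zhou, L. Gao and Y.-H. Dai, Gradient methods with adaptive step-sizes, *Comput. Optim. Appl.* 35 (2006), 69–86.
16. Y. Zhou, R. Gu and Y.-X. Yuan, Structured spectral step-sizes and rebound-aware ordering for gradient methods, arXiv:2606.25311, 2026.
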